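# A SHORT CONVERGENCE PROOF FOR SECOND-ORDER ALGORITHMS FOR STRONGLY CONVEX GENERALIZED MIN-MAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the two second-order algorithms of Polak, Qi, and Sun, for finite and for semi-infinite generalized min-max problems, converge with Q-order at least 3/2. As in their paper, the inner functions are uniformly strongly convex, the outer function satisfies monotonicity and convexity conditions, and the data have locally Lipschitz Hessians and depend on the index in a Lipschitz manner. Global convergence, acceptance of the unit step, and the rate follow for both algorithms from one proposition, which applies convexity once on each side of a triangle. We also remove the hypothesis that the iterates of the semi-infinite algorithm are bounded.

**Key words.** generalized min-max problems, convex models, adaptive discretization, superlinear convergence

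**AMS subject classifications.** 65K05, 90C34, 90C47

## 1. Introduction.

A generalized min-max problem asks for

$$\mathbf P\qquad \min_{x\in\Re^n} f(x),\qquad f(x):=F(\psi(x)), \tag{1.1}$$

where $F:\Re^m\to\Re$ is smooth and $\psi$ has the components

$$\psi^j(x):=\max_{y\in Y_j}\phi^j(x,y),\qquad j=1,\dots,m, \tag{1.2}$$

with $Y_j\subset\Re^{m_j}$ nonempty and compact. The problem is *finite* if every $Y_j$ is finite, and *semi-infinite* otherwise.

For computation one chooses nonempty finite grids $Y_{j,1}\subset Y_{j,2}\subset\cdots\subset Y_j$. Replacing $Y_j$ by $Y_{j,N}$ in (1.2) defines $\psi_N$ and $f_N:=F\circ\psi_N$. For a finite problem we take $Y_{j,N}=Y_j$, so that $f_N=f$.

Polak, Qi, and Sun [9] extended the Newton methods of Polak, Mayne, and Higgins [7, 8] to $\mathbf P$. Their main results, Theorems 4.3 and 5.7 of [9], state that the finite and the semi-infinite algorithm converge with Q-order at least 3/2, the latter provided that its iterates are bounded. We prove both results, without that proviso, in the following setting.

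*Assumption 1.1.*

(a) The functions $F$ and $\phi^j(\cdot,y)$ have Hessians that are Lipschitz continuous on bounded sets, uniformly in $y\in Y_j$. Each $\phi^j$ is Lipschitz continuous on bounded subsets of $\Re^n\times Y_j$.

(b) All first partial derivatives of $F$ are bounded below by some $c_F>0$, and $\nabla^2F(\psi_N(x))$ is positive semidefinite for all $x$ and $N$.

(c) There are $0<c\le C$ such that $cI\preceq\nabla_x^2\phi^j(x,y)\preceq CI$ for all $j$, $x$, and $y\in Y_j$.

(d) There are a constant $L$ and positive numbers $\Delta(N)$ decreasing to $0$ such that every point of $Y_j$ lies within $L\Delta(N)$ of $Y_{j,N}$.

For finite problems these conditions follow from Assumptions 1.1 and 2.4 of [9]. For semi-infinite problems, (d) comes from Assumption 5.2 of [9], and we have spelled out three requirements that are used there. Uniformity in $y$ is used in [9, (4.5)], Lipschitz dependence on $y$ in [9, Proposition 5.3], and semidefiniteness for the discretized problems in [9, Lemma 5.5].

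The proof in [9] establishes convergence first and the rate afterwards. It uses generalized gradients to show that the model is convex. Continuity of an optimality function and outer semicontinuity of the direction map then give convergence, and a multiplier analysis of the subproblem gives unit steps. The semi-infinite case is referred to the theory of consistent approximations [6], with the details of the rate argument omitted.

We reverse this order. Consider the triangle formed by the iterate $x_i$, the minimizer $z_i$ of its model, and the solution $\hat x$, and let $e_i:=\|x_i-\hat x\|$.

1. Convexity on $[\hat x,z_i]$ gives $\|z_i-\hat x\|=O(e_i^{3/2})$, *whether or not $e_i$ is small*.
2. Convexity on $[x_i,\hat x]$ shows that the model predicts a decrease of at least a constant times $e_i^2$.
3. Convexity on $[x_i,z_i]$ then shows that the line search accepts every step-size $t\le1$ for which $te_i$ is small.

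Convergence and unit steps both follow from these estimates, and none of the tools just listed is needed. The estimates also tolerate an error $O(e_i^3)$ in the cost, which is what the semi-infinite algorithm delivers. We use only Taylor's theorem and elementary facts about convex functions.

The individual devices have precedents. Obtaining the exponent 3/2 from quadratic growth and a cubic model error is the idea of [7, 8]; a recent version, in which a trust region confines the step, is [2, Lemma 3.2]. The convex model is credited in [9] to Rockafellar, and our proof of its accuracy condenses Lemma 2.6 and Proposition 4.2 of [9]. The first side of the triangle adapts the argmin lemma of Hjort and Pollard [3, Lemma 2], who also use convexity to avoid a separate proof of convergence. The second is familiar from regularized Newton methods [1, 4], and the third from line searches with convex models [5]. The estimates for the first-order model in section 5 are of the kind used for first-order min-max methods in [6]. Our contribution is the combination of these devices into a single proof for both algorithms.

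Section 2 treats the model, and section 3 states the finite algorithm. Section 4 contains the triangle argument, which section 5 applies to the semi-infinite algorithm. Section 6 concludes.

## 2. The model and its optimality function.

Estimates written with $O(\cdot)$ are uniform in $N$ and in $x,h$ ranging over any given bounded sets. Inequalities between vectors are componentwise, and balls are closed. By Assumption 1.1(a), (b), and (d),

$$f_1\le f_N\le f,\qquad f(x)-f_N(x)=O(\Delta(N)). \tag{2.1}$$

Given $x$ and $N$, put $a:=\nabla F(\psi_N(x))$ and $B:=\nabla^2F(\psi_N(x))$. Both are $O(1)$. Let

$$q(p):=\langle a,p\rangle+\tfrac12\langle p,Bp\rangle,$$

$$d^j(h):=\max_{y\in Y_{j,N}}\{\phi^j(x,y)+\langle\nabla_x\phi^j(x,y),h\rangle+\tfrac12\langle h,\nabla^2_x\phi^j(x,y)h\rangle\}-\psi_N^j(x).$$

The model for $f_N(x+h)-f_N(x)$ and the optimality function are

$$M_N(x,h):=\min_{p\ge d(h)}q(p),\qquad \theta_N(x):=\min_{h\in\Re^n}M_N(x,h). \tag{2.2}$$

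This is the subproblem of [9, (2.19) and (5.9)], written with $p=d(h)+w$. Set $\gamma:=mcc_F/4$.

LEMMA 2.1. *Let Assumption 1.1 hold.*

(i) *The function $M_N(x,\cdot)$ is convex and vanishes at $0$. There is a vector $g=O(1)$, depending on $x$ and $N$, such that*

$$M_N(x,h)\ge\langle g,h\rangle+2\gamma\|h\|^2\qquad\forall h\in\Re^n. \tag{2.3}$$

*In particular, $M_N(x,\cdot)$ attains its minimum $\theta_N(x)\le0$, and its minimizers have norm at most $\|g\|/(2\gamma)$.*

(ii) $f_N(x+h)-f_N(x)=M_N(x,h)+O(\|h\|^3)$.

*Proof.* (i) Choose $y_j\in Y_{j,N}$ attaining $\psi^j_N(x)$, and let $g:=\sum_ja^j\nabla_x\phi^j(x,y_j)$. For $p\ge d(h)$,

$$q(p)\ge\langle a,p\rangle\ge\langle a,d(h)\rangle\ge\langle g,h\rangle+2\gamma\|h\|^2. \tag{2.4}$$

Since $a>0$, the minimum over $p$ exists, and (2.3) follows. As $d(0)=0$, we get $M_N(x,0)=0$. The function $M_N(x,\cdot)$ is convex because it is a partial minimum of the convex function $q$ over the convex set $\{(p,h):p\ge d(h)\}$.

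(ii) The maxima of two functions differ by at most their uniform distance. Hence $d(h)=O(\|h\|)$ and, by Taylor's theorem, $\psi_N(x+h)=\psi_N(x)+d(h)+O(\|h\|^3)$. Expanding $F$ gives

$$f_N(x+h)-f_N(x)=q(d(h))+O(\|h\|^3). \tag{2.5}$$

Since $a^j\ge c_F$, there is a $\rho>0$, uniform in $N$ and in bounded $x$, such that $\nabla q(d(h))=a+Bd(h)\ge0$ for $\|h\|\le\rho$. For these $h$, convexity of $q$ gives $M_N(x,h)=q(d(h))$. For $\|h\|>\rho$, (2.4) gives

$$0\le q(d(h))-M_N(x,h)\le\tfrac12\langle d(h),Bd(h)\rangle=O(\|h\|^2),$$

and $\|h\|^2\le\|h\|^3/\rho$. □

LEMMA 2.2. *Let Assumption 1.1 hold, and let $f_*$ be $f$ or one of the $f_N$. Then $f_*$ is convex, has a unique minimizer $x_*$, and satisfies*

$$f_*(x)-f_*(x_*)\ge\gamma\|x-x_*\|^2\qquad\forall x\in\Re^n. \tag{2.6}$$

*Proof.* We use Schwarz's second-difference argument. By Lemma 2.1, the continuous function $u:=f_N-\gamma\|\cdot\|^2$ satisfies

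$$u(x+h)+u(x-h)-2u(x)\ge2\gamma\|h\|^2-O(\|h\|^3)>0$$

for small $h\ne0$. Thus $u$ minus an affine function cannot attain its maximum over a segment at an interior point, so $u$ is convex. By (2.1), the limit $f-\gamma\|\cdot\|^2$ is convex too. Hence $f_*$ is strongly convex with modulus $2\gamma$, which gives the assertions. □

We denote the minimizer of $f$ by $\hat x$.

## 3. The algorithm for generalized finite min-max problems.

Fix $\alpha,\beta\in(0,1)$. A *Newton step at level $N$* from $x_i$ selects a minimizer $h_i$ of $M_N(x_i,\cdot)$ and sets $x_{i+1}:=x_i+\lambda_ih_i$, where $\lambda_i$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$f_N(x_i+th_i)-f_N(x_i)\le\alpha t\,\theta_N(x_i). \tag{3.1}$$

By Lemma 2.1, for $t\in[0,1]$,

$$f_N(x_i+th_i)-f_N(x_i)\le t\,\theta_N(x_i)+O(t^3\|h_i\|^3), \tag{3.2}$$

so the step is well defined if $\theta_N(x_i)<0$. If $\theta_N(x_i)=0$, then $f_N(x_i+h)\ge f_N(x_i)-O(\|h\|^3)$, so $x_i$ minimizes the convex function $f_N$. The following algorithm can therefore stop only at $\hat x$.

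ALGORITHM 3.1 (Algorithm 3.1 of [9]; finite problems, $f_1=f$).

**Parameters.** $\alpha,\beta\in(0,1)$.

**Data.** $x_0\in\Re^n$.

**Step 0.** Put $i=0$.

**Step 1.** Stop if $\theta_1(x_i)=0$.

**Step 2.** Obtain $x_{i+1}$ by a Newton step at level $1$, increase $i$ by one, and return to Step 1.

## 4. Rate of convergence.

The next proposition serves both algorithms. For finite problems its numbers $\varepsilon_i$ are zero. For sequences, $O(\cdot)$ and $o(\cdot)$ denote bounds valid for all large $i$.

PROPOSITION 4.1. *Let Assumption 1.1 hold, and let $\{x_i\}_{i=0}^\infty$ be a bounded sequence in which $x_{i+1}$ is obtained from $x_i$ by a Newton step at level $N_i$. Let $f_*$ and $x_*$ be as in Lemma 2.2, and put $e_i:=\|x_i-x_*\|$. Suppose that, for every sufficiently large ball $S$, the numbers $\varepsilon_i:=\max_S|f_{N_i}-f_*|$ satisfy*

$$\varepsilon_i\to0,\qquad \varepsilon_i=O(e_i^3). \tag{4.1}$$

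*Then $e_i\to0$, $\lambda_i=1$ for all large $i$, and $e_{i+1}=O(e_i^{3/2})$.*

*Proof.* Put $z_i:=x_i+h_i$, $r_i:=\|z_i-x_*\|$, and $\theta_i:=\theta_{N_i}(x_i)$. By Lemma 2.1(i), we can take $S$ to contain $x_*$ and all $x_i$ and $z_i$. Let $R$ be its diameter. The convex function

$$\hat f_i(z):=f_{N_i}(x_i)+M_{N_i}(x_i,z-x_i)$$

is minimized at $z_i$. By Lemma 2.1(ii), there is a $K>0$ such that

$$|\hat f_i(z)-f_*(z)|\le K\|z-x_i\|^3+\varepsilon_i\qquad\forall z\in S. \tag{4.2}$$

Fix $s\in(0,1]$ with $8KRs\le\gamma$. By (4.1), $\varepsilon_i=\varepsilon_i^{1/3}\varepsilon_i^{2/3}=o(e_i^2)$. In what follows $i$ is large.

*The side $[x_*,z_i]$.* The point $u:=x_*+s(z_i-x_*)$ satisfies $\hat f_i(u)\le\hat f_i(x_*)$ by convexity. Hence (2.6) and (4.2) give

$$\begin{aligned}\gamma s^2r_i^2\le f_*(u)-f_*(x_*)&\le K(sr_i+e_i)^3+Ke_i^3+2\varepsilon_i\\ &\le4Ks^3r_i^3+5Ke_i^3+2\varepsilon_i.\end{aligned}$$

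Since $r_i\le R$, the term $4Ks^3r_i^3$ is at most half of the left-hand side. Therefore

$$r_i=O(e_i^{3/2}),\qquad\|h_i\|\le e_i+r_i=O(e_i), \tag{4.3}$$

where the last estimate uses $e_i\le R$.

*The side $[x_i,x_*]$.* The point $v:=x_i+s(x_*-x_i)$ satisfies $f_*(v)-f_*(x_i)\le-\gamma se_i^2$, by convexity and (2.6). Hence, by (4.2) and the choice of $s$,

$$\theta_i\le\hat f_i(v)-\hat f_i(x_i)\le-\gamma se_i^2+Ks^3e_i^3+2\varepsilon_i\le-\tfrac12\gamma se_i^2. \tag{4.4}$$

*The side $[x_i,z_i]$.* By (4.3) and (4.4), $\|h_i\|^3=O(e_i|\theta_i|)$. Thus (3.2) yields a constant $K'$ such that

$$f_{N_i}(x_i+th_i)-f_{N_i}(x_i)\le(1-K'te_i)\,t\theta_i\qquad\forall t\in[0,1].$$

Consequently, $t\in(0,1]$ passes the test (3.1) whenever

$$K'te_i\le1-\alpha. \tag{4.5}$$

Since $e_i\le R$, some fixed power $\lambda$ of $\beta$ always satisfies (4.5). So $\lambda_i\ge\lambda$, and

$$f_*(x_{i+1})-f_*(x_i)\le\alpha\lambda\theta_i+2\varepsilon_i\le-\tfrac14\alpha\lambda\gamma se_i^2.$$

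As $f_*$ is bounded below, $e_i\to0$. Then $t=1$ eventually satisfies (4.5), so that $x_{i+1}=z_i$ and $e_{i+1}=r_i=O(e_i^{3/2})$. □

THEOREM 4.2. *Let $\mathbf P$ be finite and let Assumption 1.1 hold. Every infinite sequence generated by Algorithm 3.1 converges to $\hat x$, has $\lambda_i=1$ for all large $i$, and satisfies*

$$\|x_{i+1}-\hat x\|=O(\|x_i-\hat x\|^{3/2}). \tag{4.6}$$

*Proof.* By (3.1), $f(x_i)\le f(x_0)$, so the sequence is bounded by (2.6). Apply Proposition 4.1 with $f_*=f$ and $\varepsilon_i=0$. □

## 5. The algorithm for generalized semi-infinite min-max problems.

### 5.1. The precision test.

The level is selected by means of a first-order model. Given $x$ and $N$, and with $a$ as in section 2, let

$$\ell(h):=\sum_{j=1}^ma^j\Big(\max_{y\in Y_{j,N}}\{\phi^j(x,y)+\langle\nabla_x\phi^j(x,y),h\rangle\}-\psi^j_N(x)\Big).$$

For a fixed $\delta>0$, the optimality function of [9, (5.10)] is

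$$\bar\theta_N(x):=\min_{h\in\Re^n}\{\ell(h)+b\|h\|^2\},\qquad b:=\frac\delta2\sum_{j=1}^ma^j\ge\frac{\delta mc_F}2. \tag{5.1}$$

LEMMA 5.1. *Let Assumption 1.1 hold. For every bounded set $X$ there are a $\tau>0$ and a ball $S$ such that*

$$\tau|\bar\theta_N(x)|\le f_N(x)-\min_Sf_N\qquad\forall x\in X,\ N\ge1. \tag{5.2}$$

*Proof.* The function $\ell$ is convex, $\ell(0)=0$, and $\ell(h)\ge\langle g,h\rangle$, with $g$ as in (2.4). Hence $\bar\theta_N(x)\le0$, and the minimizer $\bar h$ in (5.1) satisfies $\|\bar h\|\le\|g\|/b=O(1)$.

By (2.5), $f_N(x+h)-f_N(x)=\ell(h)+O(\|h\|^2)$. So there is a $K>0$, independent of $x\in X$ and $N$, such that

$$f_N(x+\tau\bar h)-f_N(x)\le\tau\ell(\bar h)+K\tau^2\|\bar h\|^2\qquad\forall\tau\in[0,1].$$

For $\tau:=\min\{1,\delta mc_F/(2K)\}$ the right-hand side is at most $\tau\bar\theta_N(x)$. Take $S$ to contain all the points $x+\tau\bar h$. □

### 5.2. Convergence of the rate-preserving algorithm.

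ALGORITHM 5.2 (Algorithm 5.4 of [9], with the initial grid numbered 1).

**Parameters.** $\alpha,\beta\in(0,1)$, $\delta>0$, $D>0$, $\sigma\ge3$.

**Data.** $x_0\in\Re^n$.

**Step 0.** Put $i=0$ and $N=1$.

**Step 1.** Increase $N$ by one as long as the following test fails:

$$D\Delta(N)\le|\bar\theta_N(x_i)|^\sigma. \tag{5.3}$$

**Step 2.** Put $N_i=N$ and obtain $x_{i+1}$ by a Newton step at level $N_i$. Increase $i$ by one and return to Step 1.

By Lemma 5.1, a point that passes (5.3) does not minimize $f_N$, so Step 2 is well defined. As in [9], we consider runs in which Step 1 always terminates. The following lemma is needed only to dispense with the boundedness hypothesis of [9, Theorem 5.7].

LEMMA 5.3. *Under Assumption 1.1, every sequence generated by Algorithm 5.2 is bounded.*

*Proof.* Let $t:=\min\{1,c/\delta\}$ and $h:=-tx$. Since $\delta t^2\le ct$, Assumption 1.1(c) gives

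$$\phi^j(x,y)+\langle\nabla_x\phi^j(x,y),h\rangle+\tfrac\delta2\|h\|^2\le(1-t)\phi^j(x,y)+t\phi^j(0,y).$$

Using this $h$ in (5.1), together with $\psi_1\le\psi_N\le\psi$, we get

$$\bar\theta_N(x)\le t\sum_{j=1}^ma^j\big(\psi^j(0)-\psi_1^j(x)\big).$$

As $\|x\|\to\infty$, each $\psi_1^j(x)\to\infty$. Since $a^j\ge c_F$, it follows that $\bar\theta_N(x)\to-\infty$ uniformly in $N$. Hence (5.3) can fail only at points of a bounded set $X$, which we take to contain $x_0$.

If $N_i>N_{i-1}$, then $x_i\in X$. Otherwise $f_{N_i}(x_i)\le f_{N_{i-1}}(x_{i-1})$ by (3.1). By induction and (2.1), $f_1(x_i)\le f_{N_i}(x_i)\le\sup_Xf$ for all $i$. Now apply (2.6) to $f_1$. □

THEOREM 5.4. *Let Assumption 1.1 hold. Every infinite sequence generated by Algorithm 5.2 converges to $\hat x$ and satisfies (4.6). Moreover, $N_i\to\infty$, and $\lambda_i=1$ for all large $i$.*

*Proof.* Let $f_*:=\lim_if_{N_i}$. The levels are nondecreasing, so either $N_i\to\infty$ and $f_*=f$, or $f_{N_i}=f_*$ for all large $i$. By Lemma 5.3, the set $X$ of iterates is bounded. Let $S$ be any ball that contains $X$ and is large enough for (5.2), and define $x_*$, $e_i$, and $\varepsilon_i$ as in Proposition 4.1. In either case, (2.1) gives $\varepsilon_i\to0$ and $\varepsilon_i=O(\Delta(N_i))$.

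By (5.3), (5.2), and the Lipschitz continuity of $f_*$ on bounded sets,

$$\tau\big(D\Delta(N_i)\big)^{1/\sigma}\le f_*(x_i)-f_*(x_*)+2\varepsilon_i=O(e_i+\varepsilon_i). \tag{5.4}$$

Hence $\varepsilon_i=O(e_i^\sigma+\varepsilon_i^\sigma)$. Since $\varepsilon_i\to0$, the last term can be absorbed on the left. As $\sigma\ge3$ and $\{e_i\}$ is bounded, we obtain $\varepsilon_i=O(e_i^3)$.

Proposition 4.1 now gives $e_i\to0$, unit steps for large $i$, and $e_{i+1}=O(e_i^{3/2})$. Finally, (5.4) shows that $\Delta(N_i)\to0$. Thus $N_i\to\infty$, $f_*=f$, and $x_*=\hat x$. □

## 6. Conclusion.

Under Assumption 1.1, both convergence theorems of [9] follow from convexity and cubic accuracy of the model, together with strong convexity of the cost. Contracting a segment by a fixed factor makes the 3/2 estimate available before convergence is known, so no separate global theory is required. Comparing the iterates with the limit of the discretized costs then extends the argument to semi-infinite problems, with no prior need to show that the grids are refined indefinitely.
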